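\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Rr}{\widetilde{\mathcal{R}}}
\newcommand{\LP}{\mathcal{P}}
\newcommand{\STAB}{\operatorname{STAB}}
\allowdisplaybreaks

\begin{document}

\title[Sharp Rank Bounds for Lexicographic Products]
{Sharp Rank Bounds and Strict Supermultiplicativity for the
Shannon Capacity of Lexicographic Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sason bounded the Shannon capacity of a lexicographic product by the
product of the fractional Haemers numbers of its factors, and gave three
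families of graphs for which the capacity is strictly supermultiplicative.
For every graph \(G\) and every field, this paper characterizes the
smallest constant \(c\) such that
\(\Theta(G\circ H)\le c\,\Ha_f(H)\) for all graphs \(H\). The constant is a
regularized Haemers number in which matrix rank is replaced by an abstract
rank function. It is at least the polymatroid linear programming bound of
index coding. Every graph whose capacity lies below this constant has a
partner giving strict supermultiplicativity, with exponentially growing
gaps along lexicographic powers. For quasi-line graphs, complements of
\(h\)-perfect graphs, and graphs homomorphic to a shift graph, the supremum
of the multiplicative gap over all partners is exactly
\(\alpha^*(G)/\Theta(G)\), where \(\alpha^*\) is the fractional packing
number. These classes contain all line graphs and all planar graphs of
girth at least ten. Whether the same formula holds for every graph is left
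open.
\end{abstract}

\maketitle

\section{Introduction}

The lexicographic product \(G\circ H\) is obtained by substituting a copy
of \(H\) for each vertex of \(G\). If \(G\) and \(H\) are confusability
graphs, it describes a channel whose inputs consist of a class label,
governed by \(G\), and a symbol inside the class, governed by \(H\). The
zero-error performance of a channel with confusability graph \(G\) is
measured by the Shannon capacity \cite{Shannon56}
\[
\Theta(G)\coloneqq\sup_{k\ge1}\alpha\bigl(G^{\boxtimes k}\bigr)^{1/k},
\]
where \(\alpha\) is the independence number and \(\boxtimes\) is the strong
product.

Sason \cite[Theorems~6 and~11]{Sason26} proved that
\begin{align}
\label{eq: Sason}
\Theta(G)\,\Theta(H)\le\Theta(G\circ H)\le
\min\bigl\{\vartheta(G)\,\vartheta(H),\ \Ha_f(G;\F)\,\Ha_f(H;\F)\bigr\}.
\end{align}
Here \(\vartheta\) is the Lov\'{a}sz theta function \cite{Lovasz79}, and
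\(\Ha_f\) is the fractional version \cite{Blasiak13,BukhC19} of the Haemers
number \(\Ha\) \cite{Haemers79}. His central result
\cite[Theorem~7]{Sason26} concerns the \emph{multiplicative gap}
\[
\Gamma(G,H)\coloneqq\frac{\Theta(G\circ H)}{\Theta(G)\,\Theta(H)}.
\]
It states that the gap grows exponentially when the lexicographic powers of
any of three strongly regular graphs are paired with their complements.

It is natural to ask which graphs \(G\) have a partner \(H\) with
\(\Gamma(G,H)>1\), and how large the gap can be for a given \(G\). Both
questions concern the invariant
\begin{align}
\label{eq: Lambda}
\Lambda(G)\coloneqq\sup_H\frac{\Theta(G\circ H)}{\Theta(H)}
=\Theta(G)\,\sup_H\Gamma(G,H).
\end{align}
By Lemma~\ref{lemma: products} below, \(\Lambda\) is unchanged if \(\circ\)
is replaced by \(\boxtimes\), so earlier work on strong products applies.
Haemers \cite{Haemers79} and Alon \cite{Alon98} constructed particular
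pairs with a gap. Results of Rosenfeld \cite{Rosenfeld67} and Hales
\cite{Hales73} give \(\Lambda(G)\le\alpha^*(G)\), where \(\alpha^*\) is the
fractional packing number. The closest precedent for the present paper is
the theorem of Ac\'{\i}n, Duan, Roberson, Sainz, and Winter
\cite[Theorem~2]{AcinDRSW17} that
\begin{align}
\label{eq: ADRSW}
\sup_H\frac{\alpha(G\boxtimes H)}{\vartheta(H)}=\vartheta(G).
\end{align}
It shows that the factor \(\vartheta(G)\) in \eqref{eq: Sason} is optimal
for every \(G\), and that \(\Lambda(G)\ge\vartheta(G)\). This yields a gap
only when \(\Theta(G)<\vartheta(G)\). Recently, Chen et al.\
\cite[Sections~25--27]{ChenCLMZ26} studied \(\Lambda\) for strong products,
including exact values for graphs defined on a circle, and left open the
general question of universal multiplicativity.

The purpose of this paper is to prove the counterpart of \eqref{eq: ADRSW}
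for the second upper bound in \eqref{eq: Sason}, and to derive from it a
general criterion for strict supermultiplicativity. We define an invariant
\(\Rr(G;\F)\le\Ha_f(G;\F)\) by allowing abstract rank functions in the
definition of the Haemers number and then regularizing. Our main result,
Theorem~\ref{theorem: duality}, is that for every graph \(G\) and every
field \(\F\),
\begin{align}
\label{eq: intro duality}
\sup_H\frac{\Theta(G\circ H)}{\Ha_f(H;\F)}=\Rr(G;\F).
\end{align}
Thus \(\Ha_f(G;\F)\) can be replaced in \eqref{eq: Sason} by
\(\Rr(G;\F)\), and by nothing smaller. The substantial half of
\eqref{eq: intro duality} is the lower bound on the supremum. It converts
every lower bound deduced from the axioms of rank into a partner graph. We
do not address whether \(\Rr\) can be strictly smaller than \(\Ha_f\).

One such lower bound is the value \(\LP(G)\) of the polymatroid linear
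program that Blasiak, Kleinberg, and Lubetzky \cite{BlasiakKL11,BlasiakKL13}
used in index coding. We obtain, for every graph,
\[
\LP(G)\le\Rr(G;\F)\le\Lambda(G)\le\alpha^*(G).
\]
Hence every graph with \(\Theta(G)<\Rr(G;\F)\) generates a family of
lexicographic powers with exponentially growing gaps
(Theorem~\ref{theorem: strict}). If \(G\) is also vertex-transitive, its
strong powers can be paired with their complements
(Theorem~\ref{theorem: transitive}). The criterion covers one member of each
of the three base pairs in \cite{Sason26}. It also covers every graph with
\(\vartheta(G)<\LP(G)\), a condition that involves no Shannon capacity.

Finally, Theorem~\ref{theorem: exact} shows that
\[
\sup_H\Gamma(G,H)=\frac{\alpha^*(G)}{\Theta(G)}
\]
if \(G\) is a quasi-line graph, the complement of an \(h\)-perfect graph,
or homomorphic to a shift graph. In the last class, a partner with a gap
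exists if and only if \(\alpha(G)<\alpha^*(G)\). Fraction graphs, such as
odd cycles, are special quasi-line graphs, and no novelty is claimed for
their values of \(\Lambda\).

Section~\ref{section: preliminaries} collects background.
Section~\ref{section: rank} introduces \(\Rr\) and compares it with the
linear program. Section~\ref{section: partners} constructs the partner
graphs. Section~\ref{section: capacity} contains the results on Shannon
capacity, and Section~\ref{section: open} states an open problem.

\section{Preliminaries}
\label{section: preliminaries}

All graphs are finite and simple, with at least one vertex. We write
\(u\sim v\) for adjacency, and \(u\simeq v\) if \(u=v\) or \(u\sim v\). Two
vertices are \emph{separated} if \(u\not\simeq v\). Disjoint union is
denoted by \(+\), and \(G[T]\) is the subgraph induced on \(T\).

\subsection{Lexicographic and strong products}

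Both products of \(G\) and \(H\) have vertex set \(V(G)\times V(H)\). The
vertices \((g,h)\) and \((g',h')\) are separated in \(G\boxtimes H\) when
\(g\not\simeq g'\) or \(h\not\simeq h'\). They are separated in
\(G\circ H\) when \(g\not\simeq g'\), or when \(g=g'\) and
\(h\not\simeq h'\). Both products are associative.

The next lemma extends the two-block code of
\cite[Proposition~3]{Sason26} to a chain of blocks, in the manner of block
Markov coding. It is used only as a tool, and no novelty is claimed for it.

\begin{lemma}
\label{lemma: products}
For all graphs \(G_1,\ldots,G_m\),
\[
\Theta(G_1\circ\cdots\circ G_m)=\Theta(G_1\boxtimes\cdots\boxtimes G_m).
\]
\end{lemma}

\begin{proof}
Consider first two graphs \(G\) and \(H\). Since \(G\boxtimes H\) is a
spanning subgraph of \(G\circ H\), we have
\(\Theta(G\circ H)\le\Theta(G\boxtimes H)\).

For the converse, let \(I\) be an independent set in
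\(G^{\boxtimes k}\boxtimes H^{\boxtimes k}\), let \(\ell\ge1\), and fix
\(g_0\in V(G)^k\) and \(h_{\ell+1}\in V(H)^k\). Encode
\(((g_1,h_1),\ldots,(g_\ell,h_\ell))\in I^\ell\) by \(\ell+1\) blocks of
length \(k\), where block \(j\in\{0,\ldots,\ell\}\) pairs \(g_j\) with
\(h_{j+1}\) coordinatewise. Given two distinct sequences, let \(j\) be the
first index at which they differ. If \(g_j\) and \(g_j'\) are separated in
some coordinate, then block \(j\) separates the codewords. Otherwise,
\(h_j\) and \(h_j'\) are separated in some coordinate, and block \(j-1\)
separates the codewords because \(g_{j-1}=g_{j-1}'\). Hence
\(\Theta(G\circ H)^{k(\ell+1)}\ge|I|^\ell\). Letting \(\ell\to\infty\) and
optimizing over \(I\) and \(k\) proves the case \(m=2\).

For any graph \(F\), the edge sets of \(F\boxtimes G\boxtimes H\),
\(F\boxtimes(G\circ H)\), and \((F\boxtimes G)\circ H\) form an increasing
chain. The first and last graphs have equal capacities, so all three do.
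The symbols \(\circ\) can therefore be replaced by \(\boxtimes\) one at a
time, from left to right.
\end{proof}

In particular, every result below on \(\Theta(G\circ H)\) also holds for
\(\Theta(H\circ G)\).

\subsection{Haemers numbers}

A \emph{\(d\)-representation} of \(G\) over a field \(\F\) is a block
matrix \((N_{uv})_{u,v\in V(G)}\), with blocks in \(\F^{d\times d}\), such
that \(N_{vv}=I_d\), and \(N_{uv}=0\) whenever \(u\not\simeq v\). The
Haemers number \(\Ha(G;\F)\) is the least rank of a \(1\)-representation.
The fractional Haemers number \(\Ha_f(G;\F)\) is the infimum of
\(\operatorname{rank}(N)/d\) over all \(d\ge1\) and all
\(d\)-representations \(N\). By \cite{BukhC19}, \(\Ha_f\) is multiplicative
under strong products, and
\begin{align}
\label{eq: Haemers}
\Theta(G)\le\Ha_f(G;\F)\le\Ha(G;\F).
\end{align}
From now on, \(\F\) is an arbitrary fixed field and is usually omitted from
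the notation.

\subsection{Fractional packing number}

The fractional packing number \(\alpha^*(G)\) is the maximum of
\(\sum_v w_v\) over all nonnegative vertex weights that give each clique
total weight at most \(1\). It is multiplicative under strong products, and
\(\alpha(G\boxtimes H)\le\alpha^*(G)\,\alpha(H)\)
\cite{Rosenfeld67,Hales73}; see also \cite[Theorem~6]{AcinDRSW17}. Applying
this inequality to strong powers gives
\begin{align}
\label{eq: Hales}
\Theta(G\circ H)\le\alpha^*(G)\,\Theta(H).
\end{align}
Let \(\STAB(F)\) be the convex hull of the incidence vectors of the
independent sets of \(F\). By linear programming duality,
\begin{align}
\label{eq: gauge}
\alpha^*(G)=\min\bigl\{\lambda>0:
\lambda^{-1}\mathbf 1\in\STAB(\overline G)\bigr\}.
\end{align}

\subsection{Three classes of graphs}
\label{subsection: classes}

For positive integers \(p\ge2q\), the \emph{fraction graph} \(E_{p/q}\) has
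vertex set \(\mathbb Z_p\), and two distinct vertices are adjacent if their
cyclic distance is less than \(q\). Thus \(E_{p/1}\) is edgeless,
\(E_{p/2}=C_p\), and \(E_{(2q+1)/q}\cong\overline{C_{2q+1}}\). The
complement of \(E_{p/q}\) is called an \emph{antiweb}, and its independence
number is \(q\).

A graph is \emph{quasi-line} if the neighborhood of each vertex is a union
of two cliques. Every line graph is quasi-line. The complements of
quasi-line graphs are called near-bipartite, and their stable set polytopes
are described by the joined antiweb inequalities. In our notation, this
reads as follows.

\begin{theorem}[Shepherd \cite{Shepherd95}]
\label{theorem: Shepherd}
If \(G\) is quasi-line, then \(\STAB(\overline G)\) is defined by
nonnegativity and by inequalities of the form
\begin{align}
\label{eq: antiweb}
\sum_{i=1}^s\frac1{q_i}\sum_{v\in V_i}x_v\le1,
\end{align}
where \(V_1,\ldots,V_s\) are disjoint vertex sets with no edge of \(G\)
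between them, and \(G[V_i]\) is either a single vertex, with \(q_i=1\), or
a copy of \(E_{p_i/q_i}\).
\end{theorem}

A graph is \emph{\(h\)-perfect} if its stable set polytope is defined by
nonnegativity, the clique inequalities, and the inequalities
\(\sum_{v\in C}x_v\le q\) for induced cycles \(C\) of length \(2q+1\ge5\).
The conclusion of Theorem~\ref{theorem: Shepherd} therefore also holds when
\(\overline G\) is \(h\)-perfect.

A \emph{shift graph} has as its vertices the integer pairs \((a,b)\) with
\(1\le a<b\le m\), for some \(m\), and its edges join \((a,b)\) to
\((b,c)\). Shift graphs are triangle-free and have unbounded chromatic
number. We say that \(G\) is \emph{homomorphic} to \(F\) if some map
\(V(G)\to V(F)\) sends edges to edges. The pairs
\((1,2),(2,3),(3,4),(4,5),(2,4)\) form a pentagon, so every graph
homomorphic to \(C_5\) is homomorphic to a shift graph. This includes every
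planar graph of girth at least \(10\), by \cite{DvorakP17}.

\section{Rank functions and the Haemers number}
\label{section: rank}

The following axioms are those of a Sylvester matrix rank function
\cite{Malcolmson80}, except that the entries lie in a vector space and only
multiplication by scalar matrices is allowed. The symbol \(\oplus\) denotes
the block diagonal sum.

\begin{definition}[Rank function]
Let \(W\) be a vector space over \(\F\). A \emph{rank function} on \(W\)
assigns a real number \(r(A)\ge0\) to every finite rectangular matrix \(A\)
with entries in \(W\), so that, whenever the sizes match,
\begin{enumerate}
\item[(R1)] \(r(XAY)\le r(A)\) for all matrices \(X,Y\) over \(\F\);
\item[(R2)] \(r(A\oplus B)=r(A)+r(B)\);
\item[(R3)] \(r\begin{pmatrix}A&C\\0&B\end{pmatrix}\ge r(A)+r(B)\).
\end{enumerate}
\end{definition}

By (R1), passing to a submatrix cannot increase \(r\). Moreover, \(r\) is
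unchanged by invertible row and column operations over \(\F\), and by
adjoining zero rows or columns. Zero matrices have rank \(0\) by (R2), and
we give empty matrices the same value.

\begin{definition}
A \emph{model} of \(G\) consists of a vector space \(W\), a rank function
\(r\) on \(W\), an element \(e\in W\) with \(r(e)=1\), and a matrix
\(M\in W^{V(G)\times V(G)}\) such that \(M_{vv}=e\), and \(M_{uv}=0\)
whenever \(u\not\simeq v\). Define
\[
\Rk(G)\coloneqq\inf r(M),\qquad
\Rr(G)\coloneqq\sup_{k\ge1}\Rk\bigl(G^{\boxtimes k}\bigr)^{1/k},
\]
where the infimum is over all models of \(G\).
\end{definition}

A \(d\)-representation is a model with \(W=\F^{d\times d}\), \(e=I_d\), and
\(r=\operatorname{rank}/d\). Since \(\Ha_f\) is multiplicative, it follows
that
\[
1\le\Rk(G)\le\Rr(G)\le\Ha_f(G).
\]

\begin{proposition}
\label{proposition: upper}
For all graphs \(G\) and \(H\),
\[
\alpha(G\boxtimes H)\le\Rk(G)\,\Ha_f(H).
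\]
\end{proposition}

\begin{proof}
Take a model \((W,r,e,M)\) of \(G\) and a \(d\)-representation \(N\) of
\(H\) of rank \(s\). A rank factorization \(N=XY\) gives
\[
M\otimes N=(I\otimes X)(M\otimes I_s)(I\otimes Y),
\]
so \(r(M\otimes N)\le s\,r(M)\). If \(J\) is independent in
\(G\boxtimes H\), the principal submatrix of \(M\otimes N\) indexed by
\(J\times\{1,\ldots,d\}\) is \(eI_{d|J|}\). Hence \(d|J|\le s\,r(M)\), and
taking infima completes the proof.
\end{proof}

\begin{definition}[Polymatroid bound]
Let \(V=V(G)\). A function \(\mu\colon2^V\to\mathbb R\) is \emph{feasible}
for \(G\) if it is nondecreasing, \(\mu(\varnothing)=0\), and
\begin{align}
\label{eq: submodular}
\mu(S)+\mu(T)&\ge\mu(S\cup T)+\mu(S\cap T)
&&\text{for all }S,T\subseteq V,\\
\label{eq: isolated}
\mu(T)&\ge\mu(T\setminus\{v\})+1
&&\text{if }v\text{ is isolated in }G[T].
\end{align}
Let \(\LP(G)\) be the minimum of \(\mu(V)\) over all feasible functions.
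\end{definition}

After the substitution \(z_S=|S|+\mu(V\setminus S)\), this is the
submodular linear program used in \cite{BlasiakKL11} to bound the broadcast
rate of an index coding problem.

\begin{proposition}
\label{proposition: LP}
For every graph \(G\), we have \(\LP(G)\le\Rk(G)\).
\end{proposition}

\begin{proof}
Given a model of \(G\), let \(M_T\) consist of the columns of \(M\) indexed
by \(T\), and set \(\mu(T)=r(M_T)\). It suffices to show that \(\mu\) is
feasible. It is nondecreasing and vanishes on the empty set.

If \(v\) is isolated in \(G[T]\), then row \(v\) of \(M_T\) has the entry
\(e\) in column \(v\) and zeros elsewhere. Moving this row and column to
the end and applying (R3) gives \eqref{eq: isolated}.

For \eqref{eq: submodular}, let \(A=M_{S\cap T}\), \(B=M_{S\setminus T}\),
and \(C=M_{T\setminus S}\). Add the first block row to the second, and then
subtract the third block column from the first, to transform
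\[
\begin{pmatrix}A&B&0&0\\0&0&A&C\end{pmatrix}
\quad\text{into}\quad
\begin{pmatrix}A&B&0&0\\0&B&A&C\end{pmatrix}.
\]
The first matrix has rank \(\mu(S)+\mu(T)\) by (R2). The second has rank at
least \(\mu(S\cap T)+\mu(S\cup T)\) by (R3).
\end{proof}

\section{Partner graphs from rank inequalities}
\label{section: partners}

This section turns a lower bound on \(\Rk(G)\) into a partner for \(G\).
The first step produces vectors over the field \(K=\F((t))\) of formal
Laurent series. We write \(O(t)\) for a scalar or matrix whose expansion
contains only positive powers of \(t\).

\begin{definition}
A \emph{border system} for \(G\) of dimension \(b\) consists of a finite
nonempty set \(U\), a map \(\pi\colon U\to V(G)\), and row vectors \(x_i\)
and column vectors \(y_i\) in \(K^b\), for \(i\in U\), such that
\[
x_iy_i=1,\qquad
x_iy_j=O(t)\quad\text{if }i\ne j\text{ and }\pi(i)\simeq\pi(j).
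\]
\end{definition}

The remaining products \(x_iy_j\) are unrestricted and may have poles.

\begin{proposition}
\label{proposition: border}
If \(0<\rho<\Rk(G)\), then \(G\) has a border system with \(|U|>\rho b\).
\end{proposition}

The separation argument below follows the duality between states and order
on a monoid \cite{GoodearlH76}, which was developed for Sylvester rank
functions on rings in \cite{HungL23}. We give a direct proof.

\begin{proof}
By increasing \(\rho\), we may assume that it is rational. Let \(W\) have a
basis consisting of \(e\) and one element \(w_{uv}\) for each ordered pair
of adjacent vertices. Let \(M\) have diagonal entries \(e\), entries
\(w_{uv}\) at adjacent pairs, and zeros elsewhere.

\smallskip\noindent\textbf{Step 1: Degeneration.}
For matrices \(A,B\) over \(W\), write \(A\preceq B\) if
\[
X(t)\,B\,Y(t)=A+O(t)
\]
for some matrices \(X,Y\) over \(\F[t,t^{-1}]\). This relation is reflexive
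and is preserved by direct sums. It is also transitive: if, in addition,
\(X'CY'=B+O(t)\), then
\[
X(t)X'(t^n)\,C\,Y'(t^n)Y(t)=A+O(t)
\]
for all large \(n\). For \(X,Y\) over \(\F\), we have
\begin{align}
\label{eq: basic}
XAY\preceq A,\qquad
A\oplus B\preceq\begin{pmatrix}A&C\\0&B\end{pmatrix}.
\end{align}
For the second relation, multiply the first block row by \(t\) and the
first block column by \(t^{-1}\).

Every basis element of \(W\) is an entry of \(M\). Thus every matrix \(A\)
over \(W\) is a finite sum \(\sum_{j=1}^{m}X_jMY_j\), with \(X_j,Y_j\) over
\(\F\). Placing the \(X_j\) in a row and the \(Y_j\) in a column shows that
\begin{align}
\label{eq: unit}
A\preceq M^{\oplus m(A)}\qquad\text{for some integer }m(A)\ge1.
\end{align}

\smallskip\noindent\textbf{Step 2: A finite certificate.}
Consider the following linear system, with one real unknown \(r(A)\) for
each matrix \(A\) over \(W\):
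\begin{equation}
\label{eq: system}
\begin{gathered}
r(A)\le r(B)\quad\text{if }A\preceq B,\qquad
r(C\oplus D)=r(C)+r(D),\\
r(e)=1,\qquad r(M)\le\rho.
\end{gathered}
\end{equation}
For each \(A\), finitely many of these constraints imply that
\(0\le r(A)\le\rho\,m(A)\). The upper bound uses \eqref{eq: unit}, and the
lower bound uses \(0\preceq0\oplus0\) and \(0\preceq A\). By
\eqref{eq: basic}, a solution would give a model of \(G\) with
\(r(M)\le\rho\). Hence \eqref{eq: system} has no solution.

The box \(\prod_A[0,\rho\,m(A)]\) is compact, so some finite subsystem has
no solution in this box. For each unknown occurring in that subsystem,
adjoin the finitely many constraints that imply its two bounds. The
resulting finite subsystem has no real solution.

Its coefficients are rational. By Farkas' lemma, after clearing
denominators, there are integers \(b\ge0\) and \(a>\rho b\) and an identity
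of formal sums
\[
b[M]-a[e]=\sum_i\bigl([B_i]-[A_i]\bigr)
+\sum_j\pm\bigl([C_j\oplus D_j]-[C_j]-[D_j]\bigr),
\]
where \(A_i\preceq B_i\) and terms may repeat. Move each negative term to
the opposite side. The two sides then list the same matrices with the same
multiplicities. Writing \(T=\bigoplus_j(C_j\oplus D_j)\), we conclude that
\[
M^{\oplus b}\oplus\bigoplus_iA_i\oplus T
\qquad\text{and}\qquad
eI_a\oplus\bigoplus_iB_i\oplus T
\]
agree up to permutations of rows and columns. With
\(Z=\bigoplus_iA_i\oplus T\), this gives
\(eI_a\oplus Z\preceq M^{\oplus b}\oplus Z\). Applying this relation
\(\ell\) times and then using \eqref{eq: unit} yields
\[
eI_{a\ell}\preceq eI_{a\ell}\oplus Z\preceq M^{\oplus b\ell}\oplus Z
\preceq M^{\oplus(b\ell+m(Z))}.
\]
For large \(\ell\), we have \(a\ell>\rho\,(b\ell+m(Z))\). After renaming,
there are therefore positive integers \(a,b\) such that
\begin{align}
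\label{eq: certificate}
a>\rho b,\qquad eI_a\preceq M\otimes I_b.
\end{align}

\smallskip\noindent\textbf{Step 3: Construction of the vectors.}
Split the two matrices witnessing \eqref{eq: certificate} into blocks
\(X_v\in K^{a\times b}\) and \(Y_v\in K^{b\times a}\), indexed by \(V(G)\).
Comparing the coefficients of \(e\) and \(w_{uv}\) gives
\begin{align}
\label{eq: blocks}
\sum_vX_vY_v=I_a+O(t),\qquad X_uY_v=O(t)\quad\text{if }u\sim v.
\end{align}
By the Smith normal form, there are invertible matrices \(P_v,Q_v\) over
\(\F[[t]]\) such that \(P_vX_vY_vQ_v\) is diagonal and its nonzero entries
are integer powers of \(t\). Let \(d_v\) count the entries \(t^c\) with
\(c\le0\). Then \(X_vY_v\) differs by \(O(t)\) from a matrix of rank
\(d_v\) over \(K\). By \eqref{eq: blocks}, the sum of these matrices is
\(I_a+O(t)\), which is invertible. Thus \(\sum_vd_v\ge a\).

Let \(U\) contain one element \(i\) for each entry \(t^c\) just counted,
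and let \(\pi(i)\) be its vertex \(v\). Define \(x_i\) to be \(t^{-c}\)
times the corresponding row of \(P_vX_v\), and \(y_i\) to be the
corresponding column of \(Y_vQ_v\). Then \(x_iy_i=1\), and \(x_iy_j=0\) for
distinct \(i,j\) in the same fiber of \(\pi\). If \(\pi(i)\sim\pi(j)\),
then \(x_iy_j=O(t)\) by \eqref{eq: blocks}, because \(t^{-c}\) and the
matrices \(P_v,Q_v\) have no poles. Finally, \(|U|\ge a>\rho b\).
\end{proof}

The poles can be removed at polynomial cost in tensor powers. This is the
coefficient extraction that Bini \cite{Bini80} introduced for border rank.
The graph used here is a blow-up of a complement, as in
\cite{Rosenfeld67,AcinDRSW17}, but the complement is taken after passing to
a strong power.

\begin{lemma}
\label{lemma: extraction}
Take a border system for \(G\) of dimension \(b\) whose entries have poles
of order at most \(h\ge0\). Let \(F_k\) be the graph on \(U^k\) in which
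\(\mathbf i\sim\mathbf j\) if and only if
\(\pi(i_s)\not\simeq\pi(j_s)\) for some coordinate \(s\). Then
\[
\alpha\bigl(G^{\boxtimes k}\boxtimes F_k\bigr)\ge|U|^k,\qquad
\Ha(F_k)\le(2hk+1)\,b^k.
\]
\end{lemma}

\begin{proof}
Apply \(\pi\) coordinatewise. For distinct \(\mathbf i,\mathbf j\in U^k\),
either \(\pi(\mathbf i)\) and \(\pi(\mathbf j)\) are separated in
\(G^{\boxtimes k}\), or \(\mathbf i\) and \(\mathbf j\) are separated in
\(F_k\). The pairs \((\pi(\mathbf i),\mathbf i)\) thus form an independent
set.

Let \(x_{\mathbf i}=\bigotimes_sx_{i_s}\) and
\(y_{\mathbf j}=\bigotimes_sy_{j_s}\), and let
\(N_{\mathbf i\mathbf j}\in\F\) be the constant coefficient of
\[
x_{\mathbf i}\,y_{\mathbf j}=\prod_{s=1}^kx_{i_s}y_{j_s}.
\]
Clearly \(N_{\mathbf i\mathbf i}=1\). If \(\mathbf i\) and \(\mathbf j\)
are separated in \(F_k\), every factor is \(1\) or \(O(t)\), and at least
one factor is \(O(t)\). Hence \(N_{\mathbf i\mathbf j}=0\), and \(N\) is a
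\(1\)-representation of \(F_k\). Denoting the coefficient of \(t^c\) by a
superscript \((c)\), we have
\[
N_{\mathbf i\mathbf j}
=\sum_{c=-hk}^{hk}x_{\mathbf i}^{(c)}\,y_{\mathbf j}^{(-c)}.
\]
Each summand defines a matrix of rank at most \(b^k\).
\end{proof}

The graph \(F_k\) is a partner for \(k\) copies of \(G\). Adding a suitable
number of isolated vertices makes it a partner for a single copy. The count
is the one in Shannon's bound for disjoint unions \cite{Shannon56}.

\begin{lemma}
\label{lemma: root}
Let \(k\ge2\) and \(s\ge1\) be integers. Suppose that \(\Ha(F)\le s\) and
\(\alpha(G^{\boxtimes k}\boxtimes F)\ge A>0\). Then the graph
\(H=F+\overline{K_{(k-1)s}}\) satisfies
\[
\Theta(G\boxtimes H)\ge(A/s)^{1/k}\,\Ha(H).
\]
\end{lemma}

\begin{proof}
A block diagonal representation gives \(\Ha(H)\le ks\). In
\((G\boxtimes H)^{\boxtimes k\ell}\), choose \(\ell\) coordinates in which
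the \(H\)-entry lies in \(F\), and fix one of the added vertices in each
other coordinate. Each choice induces a copy of
\((G^{\boxtimes k}\boxtimes F)^{\boxtimes\ell}\), and vertices belonging to
different choices are separated. Therefore
\[
\Theta(G\boxtimes H)^{k\ell}\ge
\binom{k\ell}{\ell}\bigl((k-1)s\bigr)^{(k-1)\ell}A^\ell.
\]
Since \(\binom{k\ell}{\ell}^{1/\ell}\to k^k/(k-1)^{k-1}\) as
\(\ell\to\infty\), we obtain \(\Theta(G\boxtimes H)^k\ge(ks)^kA/s\).
\end{proof}

\section{Shannon capacity for lexicographic graph products}
\label{section: capacity}

We can now give the optimal form of the rank bound in \eqref{eq: Sason}.

\begin{theorem}[Sharp rank bound]
\label{theorem: duality}
For all graphs \(G,H\) and every field \(\F\),
\begin{align}
\label{eq: sharp}
\Theta(G\circ H)\le\Rr(G;\F)\,\Ha_f(H;\F).
\end{align}
The first factor is optimal for every \(G\). More precisely,
\begin{align}
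\label{eq: duality}
\sup_H\frac{\Theta(G\circ H)}{\Ha(H;\F)}
=\sup_H\frac{\Theta(G\circ H)}{\Ha_f(H;\F)}
=\Rr(G;\F).
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma: products}, we may replace \(\circ\) by \(\boxtimes\).

\smallskip\noindent\textbf{Upper bound.}
For every \(k\ge1\), Proposition~\ref{proposition: upper} gives
\[
\alpha\bigl((G\boxtimes H)^{\boxtimes k}\bigr)
\le\Rk\bigl(G^{\boxtimes k}\bigr)\,\Ha_f\bigl(H^{\boxtimes k}\bigr)
\le\Rr(G)^k\,\Ha_f(H)^k.
\]
This proves \eqref{eq: sharp}. Since \(\Ha_f\le\Ha\), the three terms in
\eqref{eq: duality} are in nondecreasing order.

\smallskip\noindent\textbf{Lower bound.}
Fix \(m\ge1\) and \(0<\rho<\Rk(G^{\boxtimes m})\). By
Proposition~\ref{proposition: border}, the graph \(G^{\boxtimes m}\) has a
border system with \(|U|>\rho b\). For \(j\ge2\), let \(F_j\) be the
associated graph from Lemma~\ref{lemma: extraction}. Apply
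Lemma~\ref{lemma: root} with
\[
F=F_j,\qquad k=mj,\qquad A=|U|^j,\qquad s=(2hj+1)\,b^j.
\]
The resulting graph \(H_j\) satisfies
\[
\frac{\Theta(G\boxtimes H_j)}{\Ha(H_j)}
\ge\rho^{1/m}\,(2hj+1)^{-1/(mj)}.
\]
As \(h\) does not depend on \(j\), the first supremum in
\eqref{eq: duality} is at least \(\rho^{1/m}\). Taking the supremum over
\(\rho\) and \(m\) completes the proof.
\end{proof}

\begin{theorem}[Strict supermultiplicativity]
\label{theorem: strict}
For every graph \(G\) and every field \(\F\),
\begin{align}
\label{eq: chain}
\LP(G)\le\Rr(G;\F)\le\Lambda(G)\le\alpha^*(G).
\end{align}
Suppose that \(\Theta(G)<\Rr(G;\F)\), as is the case if
\(\vartheta(G)<\LP(G)\). Then, for every \(\gamma\) with
\(1<\gamma<\Rr(G;\F)/\Theta(G)\), there is a graph \(H\) such that
\[
\Gamma\bigl(G^{\circ m},H^{\circ m}\bigr)\ge\gamma^m
\qquad\text{for all }m\ge1.
\]
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq: chain} follows from
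Proposition~\ref{proposition: LP}. The second follows from
\eqref{eq: Haemers} and \eqref{eq: duality}, and the third from
\eqref{eq: Hales}. By \eqref{eq: Lambda}, some \(H\) has
\(\Gamma(G,H)\ge\gamma\). Lemma~\ref{lemma: products} and the identity
\(\Theta(F^{\boxtimes m})=\Theta(F)^m\) give
\(\Gamma(G^{\circ m},H^{\circ m})=\Gamma(G,H)^m\).
\end{proof}

\begin{example}
The diagonal is independent in \(G\boxtimes\overline G\), so
Proposition~\ref{proposition: upper} gives
\(\Rr(G)\ge|V(G)|/\Ha(\overline G)\). Let \(G\) be the Schl\"{a}fli graph,
the complement of the McLaughlin graph, or the complement of the second
subconstituent of the McLaughlin graph. The real rank bounds used in
\cite[Proposition~4]{Sason26} show that \(\Rr(G;\mathbb R)\) is at least
\(27/7\), \(275/23\), and \(162/22\), respectively. The corresponding
capacities are at most \(3\), \(5\), and \(9/2\). All three graphs
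therefore satisfy the hypothesis of Theorem~\ref{theorem: strict}.
\end{example}

For vertex-transitive graphs, the gaps can be realized by
graph--complement pairs. The first assertion below is a rank analogue of
the identity \(\vartheta(G)\,\vartheta(\overline G)=|V(G)|\) of
\cite{Lovasz79}.

\begin{theorem}[Graph--complement pairs]
\label{theorem: transitive}
Let \(G\) be a vertex-transitive graph on \(n\) vertices, and let
\(G_k=G^{\boxtimes k}\). Then
\begin{align}
\label{eq: transitive}
\lim_{k\to\infty}\Ha_f\bigl(\overline{G_k}\bigr)^{1/k}=\frac{n}{\Rr(G)},
\qquad
\liminf_{k\to\infty}\Gamma\bigl(G_k,\overline{G_k}\bigr)^{1/k}
\ge\frac{\Rr(G)}{\Theta(G)}.
\end{align}
\end{theorem}

\begin{proof}
The Kronecker product of representations of \(\overline{G_k}\) and
\(\overline{G_j}\) is a representation of \(\overline{G_{k+j}}\). The first
limit therefore exists by Fekete's lemma. It is at least \(n/\Rr(G)\),
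because
\[
n^k\le\alpha\bigl(G_k\boxtimes\overline{G_k}\bigr)
\le\Rr(G)^k\,\Ha_f\bigl(\overline{G_k}\bigr).
\]

Conversely, fix \(m\ge1\) and \(0<\rho<\Rk(G_m)\), and take a border system
for \(G_m\) with \(|U|>\rho b\). For each automorphism \(\sigma\) of
\(G_m\), make a copy of this system with \(\pi\) replaced by
\(\sigma\pi\), and place the copies in separate direct summands. This
preserves \(|U|/b\). Since \(G_m\) is vertex-transitive, we may thus assume
that all fibers of \(\pi\) have size \(d=|U|/n^m\).

Let \(N\) be the matrix for \(F_j\) constructed in
Lemma~\ref{lemma: extraction}, with its indices grouped by their images in
\(G_{mj}\). Its diagonal blocks are \(I_{d^j}\), and its blocks at adjacent
pairs of \(G_{mj}\) vanish. It is therefore a \(d^j\)-representation of
\(\overline{G_{mj}}\), and
\[
\Ha_f\bigl(\overline{G_{mj}}\bigr)\le(2hj+1)(b/d)^j
\le(2hj+1)(n^m/\rho)^j.
\]
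Hence the limit is at most \(n/\rho^{1/m}\). Optimizing over \(\rho\) and
\(m\) proves the first assertion. The second follows from
\(\Theta(G_k\circ\overline{G_k})\ge n^k\), which holds by
Lemma~\ref{lemma: products}, together with \eqref{eq: Haemers}.
\end{proof}

We next identify classes for which \eqref{eq: chain} consists of
equalities. For \(G=E_{p/q}\) itself, the bound in Item~2 below is known
from index coding \cite{BlasiakKL13}.

\begin{lemma}
\label{lemma: LP values}
The following statements hold.
\begin{enumerate}
\item If \(G_1+\cdots+G_s\) is an induced subgraph of \(G\), then
\(\LP(G)\ge\sum_i\LP(G_i)\).
\item If \(G\) is homomorphic to \(E_{p/q}\), then
\(\LP(G)\ge|V(G)|/q\).
\item If \(G\) is homomorphic to a shift graph, then
\(\LP(G)\ge|V(G)|/2\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(V=V(G)\), and let \(\mu\) be feasible for \(G\).

\smallskip\noindent\textbf{Item 1.}
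Let \(S_i=V(G_1)\cup\cdots\cup V(G_i)\), with \(S_0=\varnothing\). The
function \(T\mapsto\mu(T\cup S_{i-1})-\mu(S_{i-1})\) is feasible for
\(G_i\). Thus \(\mu(S_i)-\mu(S_{i-1})\ge\LP(G_i)\). Summing over \(i\) and
using monotonicity proves the claim.

\smallskip\noindent\textbf{Item 2.}
Let \(V_0,\ldots,V_{p-1}\) be the fibers of the homomorphism, and write
\(\mu[a,b]=\mu(V_a\cup\cdots\cup V_b)\). For \(0\le i<q\), the set \(V_i\)
is independent and has no neighbors in \(V_{q+i},\ldots,V_{p-q+i}\).
Monotonicity and \eqref{eq: isolated} give
\begin{align}
\label{eq: circle}
q\,\mu(V)\ge\sum_{i=0}^{q-1}|V_i|+\sum_{i=0}^{q-1}\mu[q+i,\,p-q+i].
\end{align}

Consider pairings of the left endpoints \(q,\ldots,2q-1\) with the right
endpoints \(p-q,\ldots,p-1\) in which every pair \((a,b)\) has \(a\le b\).
If such a pairing is not order-preserving, it contains pairs \((a,b)\) and
\((a',b')\) with \(a<a'\le b'<b\). By \eqref{eq: submodular},
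\[
\mu[a,b']+\mu[a',b]\ge\mu[a,b]+\mu[a',b'].
\]
Exchanging these right endpoints reduces the number of inversions. Hence
the order-preserving pairing, which appears in \eqref{eq: circle},
maximizes \(\sum\mu[a,b]\).

Now pair each left endpoint \(a\) with the largest \(b\le p-1\) congruent
to \(a\) modulo \(q\). The set \(V_a\cup V_{a+q}\cup\cdots\cup V_b\) is
independent, so \(\mu[a,b]\) is at least its size. These sets partition
\(V_q\cup\cdots\cup V_{p-1}\). The right-hand side of \eqref{eq: circle} is
therefore at least \(|V|\).

\smallskip\noindent\textbf{Item 3.}
Let \(v\mapsto(a_v,b_v)\) be the homomorphism, and set
\begin{align*}
A_j&=\{v:a_v=j\},& B_j&=\{v:b_v=j\},\\
T_j&=\{v:a_v\ge j\},& S_j&=\{v:b_v\ge j\}.
\end{align*}
A neighbor \(u\) of \(v\in B_j\) has either \(a_u=j\) or \(b_u=a_v<j\).
Thus every vertex of \(B_j\) is isolated in \(G[S_j\setminus A_j]\), and
\[
\mu(S_j)\ge|B_j|+\mu(S_{j+1}\setminus A_j).
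\]
The sets \(S_{j+1}\setminus A_j\) and \(T_j\) have union \(S_{j+1}\) and
intersection \(T_{j+1}\). By \eqref{eq: submodular},
\[
\mu(S_j)+\mu(T_j)\ge|B_j|+\mu(S_{j+1})+\mu(T_{j+1}).
\]
Since \(S_1=T_1=V\), summing over \(j\ge1\) gives \(2\mu(V)\ge|V|\).
\end{proof}

\begin{theorem}[Exact supremum of the gap]
\label{theorem: exact}
Suppose that \(G\) is quasi-line, or that \(\overline G\) is \(h\)-perfect,
or that \(G\) is homomorphic to a shift graph. Then, for every field
\(\F\),
\[
\LP(G)=\Rr(G;\F)=\Lambda(G)=\alpha^*(G),
\qquad
\sup_H\Gamma(G,H)=\frac{\alpha^*(G)}{\Theta(G)}.
\]
If \(G\) is also vertex-transitive and \(G_k=G^{\boxtimes k}\), then
\[
\lim_{k\to\infty}\Gamma\bigl(G_k,\overline{G_k}\bigr)^{1/k}
=\frac{\alpha^*(G)}{\Theta(G)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq: Lambda} and \eqref{eq: chain}, the first assertion follows
once we show that \(\LP(G)\ge\alpha^*(G)\).

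In the first two cases, \(\STAB(\overline G)\) is defined by nonnegativity
and inequalities of the form \eqref{eq: antiweb}. By \eqref{eq: gauge}, one
of them has \(\sum_i|V_i|/q_i=\alpha^*(G)\). Items~1 and~2 of
Lemma~\ref{lemma: LP values} show that \(\LP(G)\) is at least this sum.

In the third case, \(G\) is triangle-free. Hence \(\alpha^*(G)\) is the
maximum of \(\sum_vw_v\) subject to
\begin{align}
\label{eq: edge LP}
0\le w_v\le1,\qquad w_u+w_v\le1\quad\text{if }u\sim v.
\end{align}
The vertices of this polytope have coordinates in \(\{0,\frac12,1\}\)
\cite{NemhauserT74}. In an optimal such solution, the vertices of weight
\(1\) have no neighbors of positive weight. The vertices of weight
\(\frac12\), if any, induce a graph homomorphic to a shift graph. Since
\(\LP(K_1)=1\), Items~1 and~3 of Lemma~\ref{lemma: LP values} give
\(\LP(G)\ge\sum_vw_v\).

For the last assertion, combine \eqref{eq: transitive} with the bound
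\(\Gamma(G_k,\overline{G_k})\le(\alpha^*(G)/\Theta(G))^k\), which follows
from \eqref{eq: Hales}.
\end{proof}

\begin{corollary}
\label{corollary: characterization}
Let \(G\) belong to one of the three classes in
Theorem~\ref{theorem: exact}. Then
\(\Theta(G\circ H)=\Theta(G)\,\Theta(H)\) for every graph \(H\) if and only
if \(\Theta(G)=\alpha^*(G)\). If \(G\) is homomorphic to a shift graph,
these conditions are also equivalent to \(\alpha(G)=\alpha^*(G)\).
\end{corollary}

\begin{proof}
The first equivalence is immediate from Theorem~\ref{theorem: exact}. Since
\(\alpha\le\Theta\le\vartheta\le\alpha^*\), it remains to prove that a
triangle-free graph with \(\vartheta(G)=\alpha^*(G)\) has
\(\alpha(G)=\alpha^*(G)\).

By \cite[Theorem~5]{Lovasz79}, there are real unit vectors \(c\) and
\(z_v\), with \(z_u\perp z_v\) whenever \(u\sim v\), such that the weights
\(w_v=\langle c,z_v\rangle^2\) sum to \(\vartheta(G)\). These weights
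satisfy \eqref{eq: edge LP}, and so they are optimal for that program. The
unit vectors \(y_v=2\langle c,z_v\rangle z_v-c\) satisfy
\(\langle c,y_v\rangle=2w_v-1\). If an edge has \(w_u+w_v=1\), then \(c\)
lies in the span of \(z_u\) and \(z_v\), whence \(y_u=-y_v\).

Choose \(c'\) orthogonal to none of the \(y_v\), and so close to \(c\) that
\(J=\{v:\langle c',y_v\rangle>0\}\) contains every vertex of weight above
\(\frac12\) and no vertex of weight below \(\frac12\). An edge with
\(w_u+w_v=1\) has exactly one endpoint in \(J\). Every other edge has an
endpoint of weight below \(\frac12\). Thus \(J\) is independent, and its
incidence vector meets with equality every constraint of
\eqref{eq: edge LP} that is tight at \(w\). By complementary slackness,
\(|J|=\alpha^*(G)\).
\end{proof}

\begin{example}
If \(G\) is the line graph of a triangle-free graph \(F\), then its cliques
correspond to stars in \(F\). By Theorem~\ref{theorem: exact},
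\(\Lambda(G)\) is the fractional matching number of \(F\).

If \(G\) is planar with girth at least \(10\), then
Corollary~\ref{corollary: characterization} shows that a partner giving
strict supermultiplicativity exists exactly when the linear program
\eqref{eq: edge LP} has no integral optimum.
\end{example}

\section{An open problem on multiplicative gaps}
\label{section: open}

Combining \eqref{eq: ADRSW} with Theorem~\ref{theorem: strict} gives, for
every graph \(G\),
\[
\max\Bigl\{\vartheta(G),\ \sup_{\F}\Rr(G;\F)\Bigr\}
\le\Lambda(G)\le\alpha^*(G).
\]
This paper does not decide whether \(\Lambda(G)=\alpha^*(G)\) always holds.
The two lower bounds are exactly the values obtainable by estimating the
capacity of the partner with \(\vartheta\) or with a fractional Haemers
number. If both are smaller than \(\alpha^*(G)\), a proof of equality must
therefore use a different upper bound on Shannon capacity.

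\begin{thebibliography}{99}

\bibitem{AcinDRSW17}
A.~Ac\'{\i}n, R.~Duan, D.~E.~Roberson, A.~B.~Sainz, and A.~Winter,
A new property of the Lov\'{a}sz number and duality relations between graph
parameters, \emph{Discrete Appl. Math.} 216 (2017), 489--501.

\bibitem{Alon98}
N.~Alon, The Shannon capacity of a union,
\emph{Combinatorica} 18 (1998), 301--310.

\bibitem{Bini80}
D.~Bini, Relations between exact and approximate bilinear algorithms.
Applications, \emph{Calcolo} 17 (1980), 87--97.

\bibitem{Blasiak13}
A.~Blasiak, \emph{A graph-theoretic approach to network coding},
Ph.D. thesis, Cornell University, 2013.

\bibitem{BlasiakKL11}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, Lexicographic products and the
power of non-linear network coding, \emph{Proc. FOCS}, 2011;
arXiv:1108.2489.

\bibitem{BlasiakKL13}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, Broadcasting with side
information: bounding and approximating the broadcast rate,
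\emph{IEEE Trans. Inform. Theory} 59 (2013), 5811--5823.

\bibitem{BukhC19}
B.~Bukh and C.~Cox, On a fractional version of Haemers' bound,
\emph{IEEE Trans. Inform. Theory} 65 (2019), 3340--3348.

\bibitem{ChenCLMZ26}
S.~Chen, S.~Chen, Z.~Liang, S.~Mao, and J.~Zuoning, Shannon capacity of
finite graphs: from finite codes to product laws, arXiv:2612.24294, 2026.

\bibitem{DvorakP17}
Z.~Dvo\v{r}\'{a}k and L.~Postle, Density of \(5/2\)-critical graphs,
\emph{Combinatorica} 37 (2017), 863--886.

\bibitem{GoodearlH76}
K.~R.~Goodearl and D.~Handelman, Rank functions and \(K_0\) of regular
rings, \emph{J. Pure Appl. Algebra} 7 (1976), 195--216.

\bibitem{Haemers79}
W.~Haemers, On some problems of Lov\'{a}sz concerning the Shannon capacity
of a graph, \emph{IEEE Trans. Inform. Theory} 25 (1979), 231--232.

\bibitem{Hales73}
R.~S.~Hales, Numerical invariants and the strong product of graphs,
\emph{J. Combin. Theory Ser. B} 15 (1973), 146--155.

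\bibitem{HungL23}
T.~F.~Hung and H.~Li, Malcolmson semigroups,
\emph{J. Algebra} 623 (2023), 193--233.

\bibitem{Lovasz79}
L.~Lov\'{a}sz, On the Shannon capacity of a graph,
\emph{IEEE Trans. Inform. Theory} 25 (1979), 1--7.

\bibitem{Malcolmson80}
P.~Malcolmson, Determining homomorphisms to skew fields,
\emph{J. Algebra} 64 (1980), 399--413.

\bibitem{NemhauserT74}
G.~L.~Nemhauser and L.~E.~Trotter, Properties of vertex packing and
independence system polyhedra, \emph{Math. Programming} 6 (1974), 48--61.

\bibitem{Rosenfeld67}
M.~Rosenfeld, On a problem of C.~E.~Shannon in graph theory,
\emph{Proc. Amer. Math. Soc.} 18 (1967), 315--319.

\bibitem{Sason26}
I.~Sason, Shannon capacity and related graph invariants for lexicographic
products, arXiv:2608.06573, 2026.

\bibitem{Shannon56}
C.~E.~Shannon, The zero error capacity of a noisy channel,
\emph{IRE Trans. Inform. Theory} 2 (1956), 8--19.

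\bibitem{Shepherd95}
F.~B.~Shepherd, Applying Lehman's theorems to packing problems,
\emph{Math. Programming} 71 (1995), 353--367.

\end{thebibliography}

\end{document}
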